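\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Lin}{\mathcal{L}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Quadratic ISS Lyapunov functions for critical input operators\\
and convergence of orthogonal series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

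\begin{abstract}
Let $A$ generate an exponentially stable analytic semigroup $T$ on a Hilbert space, and let $B$ be admissible for continuous inputs. We determine when $W_q(x)=\int_0^\infty\|(-A)^qT(t)x\|^2\dd t$, $0\le q\le\frac12$, is a Lyapunov function for input-to-state stability (ISS). Put $a_k(u)=2^{-k}\|(-A)^qT(2^{-k})Bu\|$. If $T$ is contractive, the exact condition is that all sequences $a(u)$ are square summable. If $T$ is similar to a contraction semigroup, then $W_q$ is an ISS Lyapunov function in every equivalent scalar product if and only if all series $\sum a_k(u)\varphi_k$ converge almost everywhere for every orthonormal system $(\varphi_k)$. In particular, the converse Lyapunov theorem of Mironchenko and Schwenninger for $W_q$ fails at its endpoint, already for a heat equation with a slightly perturbed scalar product. For general analytic semigroups and $q<\frac12$, summability of the $a(u)$ suffices, whereas $p$-summability suffices for no $p>1$. Finally, for exponentially stable semigroups similar to contractive ones, all coercive quadratic Lyapunov functions of the undisturbed system are ISS Lyapunov functions only if $B$ is bounded.
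\end{abstract}

\noindent\textbf{Keywords} infinite-dimensional systems, input-to-state stability, Lyapunov methods, analytic semigroups, orthogonal series

\noindent\textbf{Mathematics Subject Classification} 93D30, 93C25, 47D06, 42C15

\section{Introduction}

Input-to-state stability (ISS), which goes back to Sontag \cite{Son89}, combines internal stability and robustness against disturbances in one estimate. We refer to \cite{MiP20} for a survey of the infinite-dimensional theory. For linear systems, ISS amounts to exponential stability together with admissibility of the input operator \cite{JNP18}. By a recent theorem of Bachmann and Mironchenko \cite{BaM26}, every ISS linear system with an $\infty$-admissible input operator has a coercive ISS Lyapunov function that is Lipschitz on bounded sets.

In applications one prefers Lyapunov functions that are quadratic and given by a formula. The usual procedure is to take such a function for the undisturbed system and to check whether it tolerates the input. For unbounded input operators, sufficient conditions that lead to non-coercive functions were found in \cite{JMP20}, see also \cite{ArM25}.

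The closest work to ours is that of Mironchenko and Schwenninger \cite{MiS}. They show that the procedure always succeeds for a bounded input operator $B$ \cite[Proposition~6]{MiS}. For exponentially stable analytic semigroups on Hilbert spaces they study the square functions
\begin{equation}\label{eq:Wq}
W_q(x)=\int_0^\infty\|(-A)^qT(t)x\|^2\dd t,\qquad 0\le q\le\tfrac12 .
\end{equation}
They prove that $W_q$, if finite, is an $L^2$-ISS Lyapunov function whenever $B\in\Lin(U,X_{-\gamma})$ with $\gamma+q<1$ \cite[Theorem~3]{MiS}. If $T$ is similar to a contraction semigroup, $W_{1/2}$ is finite and coercive, which yields their coercive converse theorem \cite[Corollary~1]{MiS}. The endpoint $\gamma+q=1$ is reached for self-adjoint $A$, under an additional admissibility assumption \cite[Theorem~4]{MiS}. These conditions are sufficient, and it is natural to ask how far they can be relaxed.

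\medskip
\textbf{Contribution.}
\emph{We find the exact range of input operators for the functions $W_q$, and show that for semigroups similar to contractive ones its boundary is described by the almost everywhere convergence of orthogonal series.} Throughout, the state space is a Hilbert space, the semigroup is exponentially stable, and $B$ is admissible for continuous inputs.

In Section~\ref{sec:upgrade} we prove a converse of \cite[Proposition~6]{MiS}. Let $T$ be similar to a contraction semigroup, not necessarily analytic. For \emph{every} unbounded $B$, the coercive quadratic Lyapunov functions that are not ISS Lyapunov functions are dense among all coercive quadratic Lyapunov functions. Moreover, if $A$ is unbounded, no single coercive quadratic function serves all $2$-admissible input operators.

Sections~\ref{sec:square} and~\ref{sec:orth} treat analytic semigroups. The relevant quantity is the sequence
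\begin{equation}\label{eq:ak}
a_k(u):=2^{-k}\|(-A)^qT(2^{-k})Bu\|,\qquad k\in\N_0,\ u\in U,
\end{equation}
which decays geometrically if $B\in\Lin(U,X_{-\gamma})$ with $\gamma+q<1$. In Section~\ref{sec:square} we show that the endpoint condition $B\in\Lin(U,X_{q-1})$ is always necessary. For contraction semigroups it is also sufficient, and it means that $a(u)\in\ell^2$ for all $u$. For arbitrary analytic semigroups and $q<\frac12$, the condition $a(u)\in\ell^1$ suffices, and $\ell^1$ cannot be replaced by $\ell^p$ for any $p>1$.

Our main result, Theorem~\ref{thm:main}, concerns the intermediate case where $T$ is similar to a contraction semigroup. This hypothesis does not single out a scalar product, but $W_q$ depends on one. \emph{We prove that $W_q$ is an $L^2$-ISS Lyapunov function for all equivalent scalar products if and only if $\sum a_k(u)\varphi_k$ converges almost everywhere for every $u$ and every orthonormal system $(\varphi_k)$.} Otherwise it fails for a generic scalar product. Hence the Rademacher--Menshov condition $\sum a_k(u)^2\log^2(k+2)<\infty$ suffices. An explicit heat equation shows that the exponent of the logarithm cannot be lowered.

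Several of our tools are classical. The contractive case is a short consequence of Kato's theorem on fractional powers \cite{Kat61}. The link between triangular truncation of matrices and orthogonal series is due to Kwapie\'n and Pe\l czy\'nski \cite{KwP70} and Bennett \cite{Ben76}. Triangular truncation and multipliers of conditional bases are well-known sources of counterexamples for sectorial operators \cite{McY90,BaC91}, and power weights are used for quantitative ones in \cite{Sch16}. To our knowledge, the necessity statements of Theorems~\ref{thm:upgrade} and~\ref{thm:main} have no counterpart in the earlier literature.

\medskip
\textbf{Notation.}
$X$ is a complex Hilbert space and $U$ a complex Banach space. We write $\Lin(U,X)$ for the bounded linear operators, and $\calG$ for the set of positive, boundedly invertible operators on $X$. It is open in the real Banach space of bounded self-adjoint operators. The equivalent scalar products on $X$ are exactly the forms $\ip{G\cdot}{\cdot}$ with $G\in\calG$. The symbol $\lesssim$ hides constants that are independent of the running variables, and $\asymp$ stands for a two-sided estimate.

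\section{Linear systems and their quadratic Lyapunov functions}

From now on $A$ generates an exponentially stable $C_0$-semigroup $T$ on $X$, and $M:=\sup_{t\ge0}\|T(t)\|$. We keep the letters $A$ and $T$ for the extensions to the extrapolation space $X_{-1}$. For $B\in\Lin(U,X_{-1})$, the system $\Sigma(A,B)$ is $\dot x=Ax+Bu$, with mild solution
\[
x(t;x_0,u)=T(t)x_0+\int_0^tT(t-s)Bu(s)\dd s .
\]
The operator $B$ is \emph{$C$-admissible} (respectively, \emph{$2$-admissible}) if this integral lies in $X$ for all $t>0$ and all continuous (respectively, square integrable) inputs. We put $E:=-A^{-1}B\in\Lin(U,X)$. For a constant input $u\in U$ we then have
\begin{equation}\label{eq:const}
x(t;x_0,u)=T(t)(x_0-Eu)+Eu .
\end{equation}
Vectors $b\in X_{-1}$ are identified with input operators on $U=\C$. The following notions agree with those of \cite{MiS}.

\begin{definition}[Quadratic Lyapunov functions]
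Let $P\in\Lin(X)$ be self-adjoint with $V(x):=\ip{Px}{x}>0$ for $x\ne0$. We call $V$ a \emph{quadratic Lyapunov function} if, for some $c>0$,
\[
r_P(z):=-2\Re\ip{PAz}{z}\ge c\|z\|^2,\qquad z\in D(A).
\]
It is \emph{coercive} if $P\in\calG$. For $C$-admissible $B$, it is an \emph{$L^2$-ISS Lyapunov function} for $\Sigma(A,B)$ if there are $\kappa_1,\kappa_2>0$ such that, for all $x_0\in X$ and all continuous $u$,
\[
\dot V_u(x_0):=\limsup_{t\to0^+}\frac{V(x(t;x_0,u))-V(x_0)}{t}\le-\kappa_1\|x_0\|^2+\kappa_2\|u(0)\|^2 .
\]
\end{definition}

This property can be tested on constant inputs.

\begin{proposition}\label{prop:crit}
Let $V=\ip{P\cdot}{\cdot}$ be a quadratic Lyapunov function and let $B$ be $C$-admissible. The following are equivalent.
\begin{enumerate}
\item[(i)] $V$ is an $L^2$-ISS Lyapunov function for $\Sigma(A,B)$.
\item[(ii)] $\sup_{x\in X}\dot V_u(x)<\infty$ for every constant input $u\in U$.
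\item[(iii)] For every $u\in U$ there is $K>0$ with
\begin{equation}\label{eq:crit}
|\ip{PAz}{Eu}|\le K\,r_P(z)^{1/2},\qquad z\in D(A).
\end{equation}
\end{enumerate}
\end{proposition}

\begin{proof}
Clearly (i) implies (ii). By \eqref{eq:const},
\begin{equation}\label{eq:Vdot}
\dot V_u(z+Eu)=-r_P(z)+2\Re\ip{PAz}{Eu},\qquad z\in D(A),\ u\in U.
\end{equation}
If this is at most $K^2$ for all $z$, we replace $z$ by $\lambda z$ and maximize over $\lambda\in\C$ to get \eqref{eq:crit}. So (ii) implies (iii).

Assume (iii). By the uniform boundedness principle, \eqref{eq:crit} holds with $K=K_0\|u\|$. For $x=z+Eu$, the right-hand side of \eqref{eq:Vdot} is therefore at most
\[
-\tfrac12r_P(z)+2K_0^2\|u\|^2\le-\tfrac c4\|x\|^2+\big(2K_0^2+\tfrac c2\|E\|^2\big)\|u\|^2=:-\kappa_1\|x\|^2+\kappa_2\|u\|^2 .
\]
Integration along \eqref{eq:const} gives
\begin{equation}\label{eq:int}
V(x(t))-V(x_0)\le\int_0^t\big(-\kappa_1\|x(s)\|^2+\kappa_2\|u(s)\|^2\big)\dd s
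\end{equation}
for constant $u$ and $x_0\in D(A)+Eu$. By density this holds for all $x_0\in X$, and by concatenation for all step inputs.

The closed graph theorem gives $\|x(1;0,u)\|\lesssim\|u\|_\infty$ for continuous $u$. A step function is an $L^1$-limit of continuous functions whose supremum norm is not larger. The corresponding states converge in $X_{-1}$ and are bounded in $X$, so by weak compactness the bound holds for step functions too. Letting the input vanish on an initial interval, we get $\sup_{t\le1}\|x(t;0,u)\|\lesssim\|u\|_\infty$ for step functions. Hence, if step functions converge uniformly on $[0,1]$ to a continuous $u$, their trajectories converge uniformly in $X$ to $x(\cdot\,;x_0,u)$. Thus this trajectory is continuous and satisfies \eqref{eq:int} for $t\le1$. Dividing by $t$ and letting $t\to0^+$ proves (i).
\end{proof}

By (ii), the negative results below do not depend on the quadratic form of the gain. Whenever $V$ fails, $\dot V_u$ is unbounded from above for a fixed constant input.

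\section{Upgrading all coercive quadratic Lyapunov functions requires a bounded input operator}\label{sec:upgrade}

In this section $T$ need not be analytic. Recall that coercive quadratic Lyapunov functions exist exactly when $T$ is similar to a contraction semigroup \cite[Theorem~1]{MiS}.

It is convenient to work with $Q=P^{-1}$. For self-adjoint $Q\in\Lin(X)$ put
\[
r^*_Q(y):=-2\Re\ip{QA^*y}{y},\quad y\in D(A^*),\qquad\text{and}\qquad\calQ:=\{Q\in\calG: r_Q^*\ge0\}.
\]
For $Q\in\calG$, the norms $\ip{Q^{-1}x}{x}^{1/2}$ and $\ip{Qy}{y}^{1/2}$ are dual to each other. So $\e^{\omega t}T(t)$ is contractive for the first if and only if $\e^{\omega t}T(t)^*$ is contractive for the second. Hence $\ip{Q^{-1}\cdot}{\cdot}$ is a Lyapunov function if and only if $r_Q^*\ge c\|\cdot\|^2$ for some $c>0$.

For $Q\in\calQ$ we can write $r^*_Q(y)=\|Cy\|^2$, where $C\in\Lin(D(A^*),Y)$ has dense range in a Hilbert space $Y$. Then
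\begin{equation}\label{eq:gram}
\ip{Qy}{y}=\int_0^\infty\|CT(t)^*y\|^2\dd t,\qquad y\in D(A^*).
\end{equation}
The operator $R:=\int_0^\infty T(t)T(t)^*\dd t$ satisfies $r_R^*(y)=\|y\|^2$.

\begin{lemma}\label{lem:dual}
Let $Q\in\calG$ and let $V=\ip{Q^{-1}\cdot}{\cdot}$ be an $L^2$-ISS Lyapunov function for $\Sigma(A,B)$. Then for every $u\in U$ there is $K>0$ such that $|\ip{Eu}{A^*y}|^2\le K^2r_Q^*(y)$ for all $y\in D(A^*)$.
\end{lemma}

\begin{proof}
By \eqref{eq:crit} and \eqref{eq:Vdot}, the derivative of $V$ for the constant input $\mu u$, $\mu\in\C$, is at most $K^2|\mu|^2$ on $D(A)+\mu Eu$. Integration and density give
\[
V\big(T(t)x+\mu(I-T(t))Eu\big)\le V(x)+K^2t|\mu|^2,\qquad x\in X .
\]
This says that a certain linear map of $(x,\mu)$ is a contraction. So is its adjoint, that is,
\[
\ip{QT(t)^*y}{T(t)^*y}+\frac{|\ip{Eu}{y-T(t)^*y}|^2}{K^2t}\le\ip{Qy}{y}.
\]
Move the first term to the right, divide by $t$ and let $t\to0^+$.
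\end{proof}

For a $2$-admissible $b\in X_{-1}$ define $\Phi_b\in\Lin(L^2(0,\infty),X)$ by $\Phi_bv=\int_0^\infty v(t)T(t)b\dd t$. Testing with $v(t)=\e^{-t}$ gives
\begin{equation}\label{eq:adm}
\|A^{-1}b\|\lesssim\|\Phi_b\|,
\end{equation}
and these $b$ form a Banach space under the norm $\|\Phi_b\|$. For $f\in X$, the operator $\Phi_f$ is Hilbert--Schmidt and $(\Phi_f^*y)(t)=\ip{T(t)^*y}{f}$. By \eqref{eq:adm},
\[
\nu(y):=\sup\{|\ip{y}{f}|: f\in X,\ \|\Phi_f\|\le1\}
\]
is a finite seminorm on $D(A^*)$. We show that it is not dominated by any of the forms $r_Q^*$. The first half of the proof is a standard gliding hump argument for compact operators, cf.\ \cite{Hol73}.

\begin{lemma}\label{lem:c0}
Let $A$ be unbounded and $Q\in\calQ$. There is no $K$ such that $\nu(y)^2\le K^2\big(r^*_Q(y)+\|y\|^2\big)$ for all $y\in D(A^*)$.
\end{lemma}

\begin{proof}
Since $A$ is unbounded on its core $D(A^2)$, there are $f_n\in X$ with $\|A^{-2}f_n\|/\|A^{-1}f_n\|\to0$. Normalize them so that $\Phi_n:=\Phi_{f_n}$ has norm one. Then $A^{-2}f_n\to0$ by \eqref{eq:adm}. For $v\in C_c^\infty(0,\infty)$ and $y\in D(A^{*2})$ we get
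\[
\Phi_nv=\Phi_{A^{-2}f_n}v''\to0,\qquad\Phi_n^*y=\Phi_{A^{-2}f_n}^*A^{*2}y\to0 .
\]
So $\Phi_n$ and $\Phi_n^*$ tend to zero strongly. For any $S\in\Lin(L^2(0,\infty),X)$,
\[
\|S^*S+\Phi_n^*\Phi_n\|=\left\|\begin{pmatrix}SS^*&S\Phi_n^*\\ \Phi_nS^*&\Phi_n\Phi_n^*\end{pmatrix}\right\|\le\max\{\|S\|^2,1\}+\|\Phi_nS^*\|,
\]
and hence $\|S\pm\Phi_n\|^2\le\max\{\|S\|^2,1\}+\|\Phi_nS^*\|+2\|\Phi_n^*S\|$. If $S$ is compact, the last two terms tend to zero. Choosing a subsequence inductively, we may thus assume that $\|\sum_{n=1}^N\epsilon_n\Phi_n\|<2$ for all $N$ and all signs $\epsilon_n$.

Suppose that $K$ exists. Replacing $Q$ by $Q+R$, we have $\nu(y)\le K\|Cy\|$. So for each $f\in X$ there is a unique $Jf\in Y$ with $\ip{y}{f}=\ip{Cy}{Jf}$ for all $y\in D(A^*)$. The map $J$ is linear and $\|Jf\|\le K\|\Phi_f\|$. By \eqref{eq:gram}, also $\|\Phi_f\|^2\le\|Q\|\|Jf\|^2$. Averaging over the signs, we obtain
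\[
N\le\|Q\|\sum_{n=1}^N\|Jf_n\|^2=\|Q\|\,\mathbb E\Big\|J\sum_{n=1}^N\epsilon_nf_n\Big\|^2\le4K^2\|Q\|
\]
for all $N$, which is impossible.
\end{proof}

\begin{theorem}\label{thm:upgrade}
Let $A$ generate an exponentially stable semigroup on the Hilbert space $X$, and let $V=\ip{P\cdot}{\cdot}$ be a coercive quadratic Lyapunov function.
\begin{enumerate}
\item[(i)] Let $B\in\Lin(U,X_{-1})$ be $C$-admissible with $B\notin\Lin(U,X)$. Then there are $\tilde P$ arbitrarily close to $P$ in norm such that $\ip{\tilde P\cdot}{\cdot}$ is a coercive quadratic Lyapunov function, but not an $L^2$-ISS Lyapunov function for $\Sigma(A,B)$.
\item[(ii)] If $A$ is unbounded, there is a $2$-admissible $b\in X_{-1}$ such that $V$ is not an $L^2$-ISS Lyapunov function for $\Sigma(A,b)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) By the closed graph theorem there is $u\in U$ with $Bu\notin X$, that is, $Eu\notin D(A)$. In particular $A$ is unbounded. The set $\calQ$ is relatively open in a closed cone of $\Lin(X)$, so it is a Baire space. We claim that its closed subsets
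\[
F_n:=\big\{Q\in\calQ: |\ip{Eu}{A^*y}|^2\le n\big(r_Q^*(y)+\|y\|^2\big)\text{ for all }y\in D(A^*)\big\}
\]
have empty interior.

Suppose that $Q$ is an interior point of $F_n$, and write $r_Q^*=\|C\cdot\|^2$. By Lemma~\ref{lem:c0} there are $z_i\in D(A^*)$ with $\nu(z_i)\to\infty$ and $\|Cz_i\|+\|z_i\|\to0$. As $Q\in F_n$, we have $\ip{Eu}{A^*z_i}\to0$. Fix $y\in D(A^*)$ and put $y_i=y+z_i$. Since $\nu(y_i)\to\infty$, for large $i$ there are $f_i\in X$ with $\ip{y_i}{f_i}=1$ and $\|\Phi_{f_i}\|\to0$. For $w\in D(A^*)$ define
\[
C_iw:=Cw-\ip{w}{f_i}Cy_i,\qquad\ip{Q_iw}{w}:=\int_0^\infty\|C_iT(t)^*w\|^2\dd t .
\]
By \eqref{eq:gram} and the triangle inequality,
\[
\big|\ip{Q_iw}{w}^{1/2}-\ip{Qw}{w}^{1/2}\big|\le\|Cy_i\|\,\|\Phi_{f_i}\|\,\|w\| .
\]
So the $Q_i$ are bounded operators and $Q_i\to Q$ in norm. Moreover $r^*_{Q_i}=\|C_i\cdot\|^2$, hence $Q_i\in F_n$ for large $i$. Since $C_iy_i=0$, this gives $|\ip{Eu}{A^*y_i}|^2\le n\|y_i\|^2$. In the limit, $|\ip{Eu}{A^*y}|^2\le n\|y\|^2$. As $y\in D(A^*)$ was arbitrary, $Eu\in D(A)$. This contradiction proves the claim.

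By Baire's theorem there are $Q\in\calQ\setminus\bigcup_nF_n$ arbitrarily close to $P^{-1}$. Put $\tilde P=(Q+\varepsilon R)^{-1}$ with small $\varepsilon>0$. Since $r^*_{Q+\varepsilon R}=r^*_Q+\varepsilon\|\cdot\|^2$, it defines a coercive quadratic Lyapunov function. If this were an $L^2$-ISS Lyapunov function, Lemma~\ref{lem:dual} would place $Q$ in some $F_n$.

(ii) Suppose not, and let $Q=P^{-1}$. By Lemma~\ref{lem:dual}, the functionals $b\mapsto\ip{A^{-1}b}{A^*y}$ with $r_Q^*(y)\le1$ are pointwise bounded on the Banach space of $2$-admissible vectors. Hence they are uniformly bounded. Restricting to $b\in X$, we get $\nu(y)^2\lesssim r_Q^*(y)$, contrary to Lemma~\ref{lem:c0}.
\end{proof}

\section{Square functions as ISS Lyapunov functions for analytic systems}\label{sec:square}

From now on $T$ is also analytic, and $L:=-A$. For $\gamma\in[0,1]$, the space $X_{-\gamma}$ is the completion of $X$ under $\|L^{-\gamma}\cdot\|$. We use that $\|L^\alpha T(t)\|\lesssim t^{-\alpha}\e^{-\omega t}$ for $\alpha\ge0$ and some $\omega>0$. In particular, every $B\in\Lin(U,X_{-\gamma})$ with $\gamma<1$ is $C$-admissible.

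We fix $q\in[0,\frac12]$. If $q=\frac12$, we assume that $W_{1/2}$ is finite on $X$. Then $W_q=\ip{P\cdot}{\cdot}$ with $P\in\Lin(X)$, and it is a quadratic Lyapunov function with $r_P(z)=\|L^qz\|^2$. For $G\in\calG$, let $W_q^G$ be the function \eqref{eq:Wq} formed with the scalar product $\ip{G\cdot}{\cdot}$.

For $G\in\Lin(X)$, $d\in X$ and $y\in D(A)$ we define
\begin{equation}\label{eq:Gamma}
\Gamma_G(d,y):=\lim_{\tau\to0^+}\int_\tau^\infty\ip{GLT(t)d}{T(t)y}\dd t=\ip{Gd}{y}-\int_0^\infty\ip{GT(t)d}{T(t)Ly}\dd t .
\end{equation}
The second expression arises by partial integration. It shows that $\Gamma_G(d,y)$ is linear and continuous in each of $G$ and $d$.

\begin{proposition}\label{prop:Wq}
Let $B$ be $C$-admissible and $G\in\calG$. Then $W_q^G$ is an $L^2$-ISS Lyapunov function for $\Sigma(A,B)$ if and only if $B\in\Lin(U,X_{q-1})$ and, for every $u\in U$, the vector $d=L^{q-1}Bu\in X$ satisfies
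\begin{equation}\label{eq:Gbound}
\sup\{|\Gamma_G(d,y)|: y\in D(A),\ \|y\|\le1\}<\infty .
\end{equation}
\end{proposition}

\begin{proof}
After a change of the scalar product we may take $G=I$. We first show that \eqref{eq:crit} forces $Eu\in D(L^q)$. For $\lambda>0$ let $z=\lambda(\lambda+L)^{-1}Eu$. Then $Eu=z+\lambda^{-1}Lz$, so
\[
\Re\ip{PLz}{Eu}=\tfrac12r_P(z)+\lambda^{-1}\ip{PLz}{Lz}\ge\tfrac12r_P(z).
\]
Thus \eqref{eq:crit} gives $\|L^qz\|\le2K$. As $\lambda\to\infty$ we have $z\to Eu$, and the graph of $L^q$ is weakly closed. Hence $Eu\in D(L^q)$, that is, $Bu\in X_{q-1}$. If this holds for all $u$, then $B\in\Lin(U,X_{q-1})$ by the closed graph theorem.

Now let $d=L^qEu\in X$. It suffices to test \eqref{eq:crit} on the core $D(L^{1+q})$ of $A$, that is, on $z=L^{-q}y$ with $y\in D(A)$. For such $z$ we have $r_P(z)=\|y\|^2$ and
\[
\ip{PEu}{Az}=-\int_0^\infty\ip{T(t)d}{T(t)Ly}\dd t=\Gamma_I(d,y)-\ip{d}{y}.
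\]
So \eqref{eq:crit} is equivalent to \eqref{eq:Gbound}, and Proposition~\ref{prop:crit} applies.
\end{proof}

For fixed $u\in U$ we write $a_k=a_k(u)$ for the numbers \eqref{eq:ak}, and
\[
g(t):=L^qT(t)Bu=-\frac{\mathrm d}{\mathrm dt}L^qT(t)Eu,\qquad t>0 .
\]
If $d=L^{q-1}Bu\in X$, then $g(t)=LT(t)d$. We have $\|g(t)\|\le M2^ka_k$ for $t\ge2^{-k}$, and $\|g(t)\|\lesssim\e^{-\omega t}a_0$ for $t\ge1$. Therefore
\begin{equation}\label{eq:gsum}
\int_0^\infty\|g(t)\|\dd t\lesssim\sum_ka_k,\qquad\int_0^\infty t\|g(t)\|^2\dd t\lesssim\sum_ka_k^2 .
\end{equation}

We recall what similarity to a contraction semigroup provides, see \cite[Theorems~7.3.1 and~7.3.7]{Haa06}. In that case $L$ and $L^*$ have a bounded $H^\infty$-calculus on a sector $|\arg z|<\theta$ with $\theta<\frac\pi2$, and for every $\alpha>0$
\begin{equation}\label{eq:sq}
\int_0^\infty\|(tL)^\alpha T(t)x\|^2\frac{\mathrm dt}{t}\asymp\|x\|^2,\qquad x\in X .
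\end{equation}
In particular, $W_{1/2}^G$ is then finite and coercive for all $G\in\calG$. Let $\psi$ be holomorphic on this sector with $|\psi(z)|\lesssim\min\{|z|,|z|^{-1}\}^{1/2}$. The functions $\sum_k\pm\psi(2^{-k}sz)$ are bounded uniformly in $s>0$ and in the signs. Averaging over the signs, and then using duality, we obtain
\begin{equation}\label{eq:disc}
\sum_k\|\psi(2^{-k}sL)x\|^2\lesssim\|x\|^2,\qquad\Big\|\sum_k\psi(2^{-k}sL)x_k\Big\|^2\lesssim\sum_k\|x_k\|^2,
\end{equation}
uniformly in $s$. The same holds for $L^*$.

\begin{lemma}\label{lem:l2}
If $T$ is similar to a contraction semigroup, then $Bu\in X_{q-1}$ if and only if $a(u)\in\ell^2$.
\end{lemma}

\begin{proof}
If $d=L^{q-1}Bu\in X$, apply \eqref{eq:disc} with $\psi(z)=z\e^{-z}$. Conversely, \eqref{eq:sq} with $\alpha=1$ and \eqref{eq:gsum} give
\[
\|L^qT(\tau)Eu\|^2\lesssim\int_0^\infty t\|g(t+\tau)\|^2\dd t\lesssim\sum_ka_k^2
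\]
uniformly in $\tau>0$. Letting $\tau\to0^+$ shows $Eu\in D(L^q)$.
\end{proof}

For contraction semigroups the endpoint is attained, with no need for self-adjointness.

\begin{theorem}\label{thm:contr}
Let $A$ generate an exponentially stable analytic semigroup on the Hilbert space $X$ with $\|T(t)\|\le1$ for $t\ge0$. Let $q\in[0,\frac12]$ and let $B$ be $C$-admissible. The following are equivalent.
\begin{enumerate}
\item[(i)] $W_q$ is an $L^2$-ISS Lyapunov function for $\Sigma(A,B)$.
\item[(ii)] $B\in\Lin(U,X_{q-1})$.
\item[(iii)] $a(u)\in\ell^2$ for all $u\in U$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:Wq} and Lemma~\ref{lem:l2}, it remains to prove \eqref{eq:Gbound} for $G=I$ and all $d\in X$. The operator $L$ is maximal accretive. By Kato's theorem \cite[Theorem~1.1]{Kat61}, for $0\le\alpha<\frac12$ we have $D(L^\alpha)=D(L^{*\alpha})$ and $\|L^{*\alpha}x\|\lesssim\|L^\alpha x\|$. Taking $\alpha=\frac14$ and using \eqref{eq:sq}, we get
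\[
|\Gamma_I(d,y)|\lesssim\int_0^\infty\|(tL)^{3/4}T(t)d\|\,\|(tL)^{1/4}T(t)y\|\frac{\mathrm dt}{t}\lesssim\|d\|\|y\| .\qedhere
\]
\end{proof}

For general analytic semigroups, the exponent $2$ drops to $1$.

\begin{theorem}\label{thm:general}
Let $q\in[0,\frac12)$.
\begin{enumerate}
\item[(i)] Let $A$ generate an exponentially stable analytic semigroup on a Hilbert space and let $B$ be $C$-admissible. If $a(u)\in\ell^1$ for all $u\in U$, then $W_q$ is an $L^2$-ISS Lyapunov function for $\Sigma(A,B)$.
\item[(ii)] For every $p>1$ there are such a generator $A$ and a $C$-admissible $b\in X_{q-1}$ with $a\in\ell^p$ for which $W_q$ is not an $L^2$-ISS Lyapunov function for $\Sigma(A,b)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) By \eqref{eq:gsum}, $g$ is integrable. So $L^qT(\tau)Eu$ converges as $\tau\to0^+$, whence $Bu\in X_{q-1}$. Also $|\Gamma_I(d,y)|\le M\|y\|\int_0^\infty\|g(t)\|\dd t$, and Proposition~\ref{prop:Wq} applies.

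(ii) We may assume $p\le2$. Choose $\alpha\in(\frac2p-1,1)$ and put
\[
\rho(\xi)=|\xi|^\alpha+(1-\cos\xi)(1+\sin\xi),\qquad\xi\in(-\pi,\pi).
\]
Let $X$ be the closed span of $e_k(\xi)=\e^{ik\xi}$, $k\ge0$, in $L^2(\rho\dd\xi/2\pi)$. Since $\rho\asymp|\xi|^\alpha$ with $0<\alpha<1$, the $e_k$ form a Schauder basis of $X$ \cite{Bab48}. Hence the multiplier $Ae_k=-4^ke_k$ generates an exponentially stable analytic semigroup, see \cite{BaC91} and \cite[Section~9.1]{Haa06}.

For $\delta\in\ell^p$ let $d=\sum_k\delta_ke_k$ and $b=L^{1-q}d$. The series converges in $X$, because $\delta\in\ell^2$ and $\rho$ is bounded. The $k$-th coefficient of $x(t;0,u)$ has modulus at most $|\delta_k|\|u\|_\infty$, so $b$ is $C$-admissible. Moreover
\[
a_l=\|2^{-l}LT(2^{-l})d\|\lesssim\sum_k2^{-|2k-l|}|\delta_k|,
\]
so $a\in\ell^p$.

Suppose that $W_q$ is an $L^2$-ISS Lyapunov function for all these $b$. Proposition~\ref{prop:Wq} and the uniform boundedness principle then give
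\begin{equation}\label{eq:lp}
|\Gamma_I(d,y)|\lesssim\|\delta\|_{\ell^p}\|y\|,\qquad\delta\in\ell^p,\ y\in D(A).
\end{equation}
By \eqref{eq:Gamma}, $\Gamma_I(e_k,e_j)=\frac{4^k}{4^k+4^j}\ip{e_k}{e_j}$. The odd part of $\rho$ is $\sin\xi-\frac12\sin2\xi$. So $\Im\ip{e_k}{e_j}$ equals $\pm\frac12$ for $k-j=\pm1$, equals $\mp\frac14$ for $k-j=\pm2$, and vanishes otherwise. For $d=y=\sum_{k<N}e_k$ with $N\ge2$ we find
\[
\Im\Gamma_I(d,y)=\tfrac3{10}(N-1)-\tfrac{15}{68}(N-2)\asymp N,\qquad
\|y\|^2\lesssim\int_0^\pi\min\{N,\xi^{-1}\}^2\xi^\alpha\dd\xi\lesssim N^{1-\alpha}.
\]
Now \eqref{eq:lp} yields $N\lesssim N^{1/p+(1-\alpha)/2}$, which contradicts the choice of $\alpha$.
\end{proof}

\section{Similarity to contraction semigroups and orthogonal series}\label{sec:orth}

For a nonnegative sequence $a=(a_k)_{k\ge0}$ and a set $\Lambda\subset\N_0$, put
\[
\|a\|_\Lambda:=\sup\Big\|\max_{j\in\Lambda,\ j\le N}\Big|\sum_{k=j}^Na_k\varphi_k\Big|\Big\|_{L^2(0,1)} .
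\]
The supremum is taken over all $N$ and all orthonormal $\varphi_0,\dots,\varphi_N\in L^2(0,1)$, and an empty maximum is zero. We write $\|a\|_\calM:=\|a\|_{\N_0}$, and $\calM$ for the class where this is finite. Clearly $\|a\|_{\ell^2}\le\|a\|_\calM\le\|a\|_{\ell^1}$. We use three classical results, see also \cite{KaS89}.
\begin{enumerate}
\item[(O1)] $a\in\calM$ if and only if $\sum a_k\varphi_k$ converges almost everywhere for every orthonormal system in $L^2(0,1)$ (Tandori \cite{Tan63}).
\item[(O2)] If $\sum a_k^2\log^2(k+2)<\infty$, then $a\in\calM$ (Rademacher, Menshov).
\item[(O3)] If $a\in\calM$ is nonincreasing, then $\sum a_k^2\log^2(k+2)<\infty$ (Tandori \cite{Tan57}).
\end{enumerate}
It is immaterial whether the systems are real or complex: placing real and imaginary parts on two copies of the interval turns a complex system into a real one. A complete description of $\calM$ by majorizing measures was found by Paszkiewicz \cite{Pas10}.

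We need the matrix form of these norms, which is in the spirit of \cite{KwP70,Ben76}.

\begin{lemma}\label{lem:matrix}
We have
\[
\|a\|_\Lambda=\sup\Big|\sum_{j\in\Lambda}\ \sum_{k=j}^Nm_{jk}c_ja_k\Big|,
\]
where the supremum is over all $N$, all matrices $m=(m_{jk})_{j,k=0}^N$ of operator norm at most one, and all $c_j\ge0$ with $\sum c_j^2\le1$.
\end{lemma}

\begin{proof}
Given $(\varphi_k)$, write $s_j=\sum_{k=j}^Na_k\varphi_k$ and $s^*=\max_{j\in\Lambda,\,j\le N}|s_j|$. Partition $(0,1)$ into sets $\Omega_j$, $j\in\Lambda$, on which $s^*=|s_j|$. There is a unit vector $f\in L^2(0,1)$ with $\|s^*\|=\sum_j\ip{s_j}{f1_{\Omega_j}}$. Put $c_j=\|f1_{\Omega_j}\|$ and $m_{jk}=\ip{\varphi_k}{f1_{\Omega_j}}/c_j$, with zero rows if $j\notin\Lambda$ or $c_j=0$. Then $\|m\|\le1$, which proves ``$\le$''.

Conversely, let $m$ and $c$ be given, and let $m'=(I-m^*m)^{1/2}$. Let $\chi_0,\dots,\chi_{2N+1}$ be normalized indicator functions of disjoint intervals. The functions $\varphi_k=\sum_{j=0}^N(m_{jk}\chi_j+m'_{jk}\chi_{N+1+j})$ are orthonormal. The double sum equals $\sum_{j\in\Lambda}c_j\ip{s_j}{\chi_j}$, and its modulus is at most $\ip{s^*}{\sum_jc_j\chi_j}\le\|s^*\|$.
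\end{proof}

Rescaling the columns of $m$ shows that every nonnegative sequence dominated by a multiple of an element of $\calM$ belongs to $\calM$. We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $A$ generate an exponentially stable analytic semigroup on the Hilbert space $X$ that is similar to a contraction semigroup. Let $q\in[0,\frac12]$ and let $B$ be $C$-admissible. The following are equivalent.
\begin{enumerate}
\item[(i)] $W_q^G$ is an $L^2$-ISS Lyapunov function for $\Sigma(A,B)$ for every $G\in\calG$.
\item[(ii)] This holds for all $G$ in a non-meagre subset of $\calG$.
\item[(iii)] For every $u\in U$ and every orthonormal system $(\varphi_k)$ in $L^2(0,1)$, the series $\sum_ka_k(u)\varphi_k$ converges almost everywhere.
\end{enumerate}
\end{theorem}

\begin{proof}
By (O1), condition (iii) says that $a(u)\in\calM$ for all $u$. The implication (i)$\Rightarrow$(ii) follows from Baire's theorem. Fix $u\in U$. Under either (ii) or (iii), Proposition~\ref{prop:Wq} and Lemma~\ref{lem:l2} give $d=L^{q-1}Bu\in X$ and $a\in\ell^2$.

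For $s\in[1,2]$ put
\[
t_k=2^{-k}s,\qquad d_k=t_kg(t_k)=t_kLT(t_k)d,\qquad\Delta_k=T(t_k)-T(2t_k).
\]
Then $\|d_k\|\le2Ma_k$. Since $\Delta_{k+1}(I+T(t_{k+1}))=T(t_{k+1})(I-T(t_k))$, we have
\begin{equation}\label{eq:three}
d_k=\tfrac12d_{k-1}+\Delta_{k+1}v_k,\qquad v_k:=2(I+T(t_{k+1}))d_{k+1},\qquad k\ge1 .
\end{equation}
We also factorize $\Delta_k=\psi_1(t_kL)\psi_2(t_kL)$ with
\[
\psi_1(z)=z^{-1/2}\e^{-z/2}(1-\e^{-z}),\qquad\psi_2(z)=z^{1/2}\e^{-z/2}.
\]
The estimates \eqref{eq:disc} apply to $\psi_1$, $\psi_2$, $\psi_1\psi_2$ and $z\e^{-z}$.

\medskip
(iii)$\Rightarrow$(i). Fix $G\in\calG$ and let $y\in D(A)$. The integral over $[1,\infty)$ in the first expression of \eqref{eq:Gamma} is $O(\|y\|)$, and
\[
\int_{2^{-N}}^1\ip{Gg(t)}{T(t)y}\dd t=\int_1^2S\,\frac{\mathrm ds}{s},\qquad S:=\sum_{k=1}^N\ip{Gd_k}{T(t_k)y}.
\]
So it suffices to show $|S|\lesssim\|a\|_\calM\|y\|$ uniformly in $N$ and $s$. As $T(t_k)=T(t_{k-1})+\Delta_k$, the Cauchy--Schwarz inequality and \eqref{eq:disc} give
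\[
\sum_{k=1}^N\ip{Gd_{k-1}}{T(t_k)y}=S+O(\|a\|_{\ell^2}\|y\|).
\]
We insert \eqref{eq:three} into $S$ and solve for $S$. Then we write $T(t_k)=T(t_0)+\sum_{j=1}^k\Delta_j$ and use $\|\sum_k\Delta_{k+1}v_k\|\lesssim\|a\|_{\ell^2}$. This yields
\[
S=2\sum_{1\le j\le k\le N}\ip{G\Delta_{k+1}v_k}{\Delta_jy}+O(\|a\|_{\ell^2}\|y\|).
\]
Let $y_j=\psi_2(t_jL)y$ and $c_j=\|y_j\|$, so that $\sum c_j^2\lesssim\|y\|^2$. The double sum equals $\sum_{j\le k}m_{jk}c_ja_{k+1}$, where
\[
m_{jk}=\Big\langle G\Delta_{k+1}\frac{v_k}{a_{k+1}},\ \psi_1(t_jL)\frac{y_j}{c_j}\Big\rangle
\]
and $0/0:=0$. The vectors $v_k/a_{k+1}$ and $y_j/c_j$ are uniformly bounded, so $\|m\|\lesssim1$ by the second estimate in \eqref{eq:disc}. After shifting both indices by one, Lemma~\ref{lem:matrix} bounds the sum by a multiple of $\|a\|_\calM\|y\|$. Thus \eqref{eq:Gbound} holds, and Proposition~\ref{prop:Wq} gives (i).

\medskip
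(ii)$\Rightarrow$(iii). By Proposition~\ref{prop:Wq}, the maps $G\mapsto\Gamma_G(d,y)$ with $y\in D(A)$, $\|y\|\le1$, are pointwise bounded on a non-meagre set of self-adjoint operators. By the Banach--Steinhaus theorem they are uniformly bounded. Splitting a general operator into real and imaginary parts, we get
\begin{equation}\label{eq:unif}
|\Gamma_G(d,y)|\le K\|G\|\|y\|,\qquad G\in\Lin(X),\ y\in D(A).
\end{equation}
From now on $s=1$, so that $\|d_k\|=a_k$. Put
\[
\eta=\frac1{8(1+M)},\qquad\Lambda=\{j\in\N_0:\|\Delta_{j+1}\|>\eta\}.
\]

\emph{Step 1: $\|a\|_\Lambda<\infty$.} For $k\ge0$ choose a unit vector $w_k$ with $\ip{d_k}{w_k}=a_k$, and put $f_k=(t_kLT(t_k))^*w_k$. For $j\in\Lambda$ choose $\tilde w_j$ with $\|\tilde w_j\|\le1/\eta$ such that $h_j=\Delta_{j+1}^*\tilde w_j$ is a unit vector. Let $N,m,c$ be as in Lemma~\ref{lem:matrix}, and let $\epsilon_j$ be signs. With $j\in\Lambda$ and $j,k\le N$ in all sums, define
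\[
G=\sum_{j,k}\epsilon_jm_{jk}\ip{\cdot}{f_k}h_j,\qquad y=\sum_j\epsilon_jc_jh_j .
\]
By \eqref{eq:disc} for $L^*$, we have $\|G\|\lesssim1$ and $\|y\|\lesssim1$, uniformly in $N,m,c,\epsilon$. Moreover,
\[
\ip{Gg(t)}{T(t)y}=\sum_{j,k}\epsilon_jm_{jk}\alpha_k(t)\beta_j(t),\qquad\alpha_k(t):=\ip{g(t)}{f_k},\quad\beta_j(t):=\ip{h_j}{T(t)y}.
\]

Put $a_k'=\|\psi_2(t_kL)d\|$ and $c_j'=\|\psi_2(t_{j+1}L)y\|$. By \eqref{eq:disc}, $\|a'\|_{\ell^2}\lesssim\|d\|$ and $\|c'\|_{\ell^2}\lesssim1$. From
\[
\alpha_k(t)=\ip{t_kL^2T(t+t_k)d}{w_k}=\ip{t_k^{1/2}L^{3/2}T(t+\tfrac12t_k)\psi_2(t_kL)d}{w_k}
\]
we get $|\alpha_k(t)|\lesssim a_k't_k^{1/2}(t+t_k)^{-3/2}$, and hence
\begin{equation}\label{eq:alpha}
\int_0^\infty\alpha_k(t)\dd t=a_k,\qquad\int_0^\infty|\alpha_k(t)|\,t^{\pm1/4}\dd t\lesssim a_k't_k^{\pm1/4}.
\end{equation}
Similarly, $\beta_j(t)=\ip{\tilde w_j}{\Delta_{j+1}T(t)y}$ and
\[
\Delta_{j+1}T(t)y=t_{j+1}^{-1/2}\int_{t_{j+1}}^{t_j}L^{1/2}T(t+r-\tfrac12t_{j+1})\psi_2(t_{j+1}L)y\dd r .
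\]
So $|\beta_j(t)|\lesssim c_j'(1+t/t_j)^{-1/2}$ and $|\frac{\mathrm d}{\mathrm dt}\beta_j(t)|\lesssim c_j'/t_j$. These bounds imply
\begin{equation}\label{eq:beta}
|\beta_j(t)-\beta_j(0)|\lesssim c_j'(t/t_j)^{1/4},\qquad|\beta_j(t)|\lesssim c_j'(t_j/t)^{1/4}.
\end{equation}
We combine \eqref{eq:alpha} with the first bound of \eqref{eq:beta} if $j\le k$, and with the second if $j>k$. This gives
\[
\Big|\int_0^\infty\alpha_k(t)\beta_j(t)\dd t-1_{\{j\le k\}}\,a_k\ip{h_j}{y}\Big|\lesssim2^{-|j-k|/4}a_k'c_j' .
\]
By Young's inequality, the sum of the right-hand sides over all $j,k$ is $O(\|d\|)$.

As the $\alpha_k$ are integrable, so is $t\mapsto Gg(t)$. For this $G$, the estimate \eqref{eq:unif} for $\int_0^\infty\ip{Gg(t)}{T(t)y}\dd t$ therefore extends from $D(A)$ to all of $X$, and in particular to our $y$. Since $|m_{jk}|\le1$, we conclude that
\[
\Big|\sum_{j\le k}m_{jk}a_k\,\epsilon_j\ip{h_j}{y}\Big|\lesssim K+\|d\| .
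\]
The average of $\epsilon_j\ip{h_j}{y}$ over all signs is $c_j$. So Lemma~\ref{lem:matrix} yields $\|a\|_\Lambda<\infty$.

\emph{Step 2: the indices outside $\Lambda$.} If $k\ge1$ and $k\notin\Lambda$, then \eqref{eq:three} gives $a_k\le\frac12a_{k-1}+\frac14a_{k+1}$. Summing over an interval of integers $I=[l,n]$ with $l\ge1$ and $I\cap\Lambda=\emptyset$, we obtain
\begin{equation}\label{eq:gap}
\sum_{k\in I}a_k\le2a_{l-1}+a_{n+1}.
\end{equation}
Let $\varphi_0,\dots,\varphi_N$ be orthonormal, let $s_j=\sum_{k=j}^Na_k\varphi_k$, and let $I$ run through the maximal intervals of $\{1,\dots,N\}\setminus\Lambda$. Each of them ends at $N$ or is followed by a point of $\Lambda$. Hence
\[
\max_{j\le N}|s_j|\le a_0|\varphi_0|+\max_{j\in\Lambda,\ j\le N}|s_j|+\Big(\sum_I\Big(\sum_{k\in I}a_k|\varphi_k|\Big)^2\Big)^{1/2}.
\]
By \eqref{eq:gap}, the last term has $L^2$-norm at most $3\|a\|_{\ell^2}$. Thus $\|a\|_\calM\le\|a\|_\Lambda+4\|a\|_{\ell^2}<\infty$.
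\end{proof}

Together with (O2) and (O3), this gives a criterion that is easy to check.

\begin{corollary}\label{cor:RM}
Under the assumptions of Theorem~\ref{thm:main}, suppose that
\begin{equation}\label{eq:RM}
\sum_ka_k(u)^2\log^2(k+2)<\infty
\end{equation}
for all $u\in U$. Then every $W_q^G$, $G\in\calG$, is an $L^2$-ISS Lyapunov function for $\Sigma(A,B)$, and it is coercive if $q=\frac12$. If instead \eqref{eq:RM} fails for some $u$ for which $a(u)$ is comparable to a nonincreasing sequence, then $W_q^G$ is an $L^2$-ISS Lyapunov function only for a meagre set of $G$.
\end{corollary}

The failure can be exhibited explicitly.

\begin{example}[Heat equation with a perturbed scalar product]\label{ex:heat}
Let $A$ be the Dirichlet Laplacian on $X=L^2(0,\pi)$, and let $e_k(\xi)=\sqrt{2/\pi}\,\sin(2^k\xi)$ for $k\ge2$. Then $Ae_k=-4^ke_k$. For $q\in(0,\frac12]$ and $\sigma>\frac12$ put
\[
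\delta_k=\frac1{\sqrt k\,(\log k)^\sigma},\qquad d=\sum_{k\ge2}\delta_ke_k\in X,\qquad b=L^{1-q}d\in X_{q-1}.
\]
The vector $b$ is $C$-admissible, and for $q=\frac12$ it lies in $H^{-1}(0,\pi)$. For $l\ge2$,
\[
a_l^2=\sum_{k\ge2}4^{2k-l}\exp(-2^{2k-l+1})\,\delta_k^2\asymp\frac1{l\,(\log l)^{2\sigma}} .
\]
In the standard scalar product, $W_q$ is an $L^2$-ISS Lyapunov function for $\Sigma(A,b)$ for all $\sigma>\frac12$, by Theorem~\ref{thm:contr}. By Corollary~\ref{cor:RM}, the same is true in all equivalent scalar products if and only if $\sigma>\frac32$.

Now let $\sigma\in(\frac12,\frac32]$ and $\varepsilon\in(0,1)$, and define
\[
\ip{Gx}{y}=\ip{x}{y}+\frac{i\varepsilon}{\pi}\sum_{j\ne k}\frac{\ip{x}{e_k}\ip{e_j}{y}}{k-j}.
\]
By Hilbert's inequality $\|G-I\|\le\varepsilon$, so $G\in\calG$. From \eqref{eq:Gamma} we obtain
\[
\Im\Gamma_G(d,e_j)=\frac\varepsilon\pi\sum_{k\ne j}\frac{\delta_k}{(k-j)(1+4^{j-k})}.
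\]
The terms with $k<j$ contribute $O(\delta_j)$. Those with $k>j$ are positive, and their sum is at least $\frac45\delta_{2j}\sum_{n=1}^j\frac1n\asymp\delta_j\log j$. Since $\sum_j\delta_j^2\log^2j=\infty$, the sequence $(\Gamma_G(d,e_j))_j$ is not square summable. So \eqref{eq:Gbound} fails, and $W_q^G$ is not an $L^2$-ISS Lyapunov function for $\Sigma(A,b)$.

Thus the statements about $W_q$ in \cite[Theorem~3 and Corollary~1]{MiS} become false at $\gamma+q=1$. This happens for a scalar input and a generator that is similar to a self-adjoint one, with similarity constant arbitrarily close to one. For $\sigma=\frac32$ we have $\sum a_k^2\log^\beta(k+2)<\infty$ for all $\beta<2$, so the exponent in \eqref{eq:RM} is optimal.
\end{example}

\section{Summary and closing remarks}

Table~\ref{tab} collects the conditions under which $W_q$ is an $L^2$-ISS Lyapunov function.

\begin{table}[ht]
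\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{p{4.2cm}p{2cm}p{6cm}l}
\hline
Semigroup & Sufficient & Optimality & Theorem\\
\hline
contractive, $q\le\frac12$ & $a(u)\in\ell^2$ & also necessary & \ref{thm:contr}\\
similar to a contraction semigroup, $q\le\frac12$ & $a(u)\in\calM$ & otherwise $W_q$ fails for a generic equivalent scalar product & \ref{thm:main}\\
arbitrary, $q<\frac12$ & $a(u)\in\ell^1$ & no $\ell^p$ with $p>1$ suffices & \ref{thm:general}\\
\hline
\end{tabular}
\caption{Exponentially stable analytic systems on Hilbert spaces with $C$-admissible $B$. The conditions are required for all $u\in U$.}
\label{tab}
\end{table}

Our negative results concern particular Lyapunov functions, and do not exclude the existence of others. For instance, suppose that $T$ is analytic and similar to a contraction semigroup, and that $B\in\Lin(U,X_{-1/2})$. Theorem~\ref{thm:contr}, applied in a scalar product that makes $T$ contractive, provides a coercive quadratic $L^2$-ISS Lyapunov function. Theorem~\ref{thm:main} says exactly when this choice of scalar product can be dispensed with.

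Two cases are not covered by the table. For $q=\frac12$ without similarity to a contraction semigroup, and for a single prescribed scalar product in which $T$ is not contractive, the only exact criterion we have is Proposition~\ref{prop:Wq}.

\end{document}
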